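# Beyond the XOR Technique: Discrete Gaussian Privacy from Sampling Circuits Polylogarithmic in the Security Parameter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maliciously secure noise samplers for Differential Privacy (DP) commonly use the *XOR technique*: every party inputs uniform bits, and a circuit turns their XOR into noise. The alternative, in which parties sample non-uniform values locally, is cheap but open to poisoning. We ask whether uniform inputs are the right way to resist poisoning, and show that they can be exponentially wasteful.

For any fixed number of parties and any rational $\sigma^2\ge1$ of bit length $m$, we generate one noise sample with an expected $\tilde O(m+\log(\lambda/\eta))$ AND gates, without batching. If at least one party is honest, the sample is $2^{-\lambda}$-close to a discrete Gaussian plus an independent term of mean square at most $\eta$. It therefore inherits the privacy of the discrete Gaussian mechanism, up to the error $2^{-\lambda}$. For $\eta\le1/10$, the same guarantee needs $\lambda/4-O(1)$ AND gates with uniform inputs. For $\eta=0$, it needs $\Omega(\lambda)$ with any inputs. Biased coins need no extra term: a fixed bias can be sampled with $\mathrm{polylog}\,\lambda$ AND gates exactly when it is computable in $\mathrm{polylog}\,\lambda$ space with $\mathrm{polylog}\,\lambda$ advice. Concretely, two parties can toss a coin of any bias in $[1/4,3/4)$ with error below $2^{-130}$ using 45 AND gates.

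## KEYWORDS

Differential Privacy; Multi-Party Computation; Discrete Gaussian; Jointly Controlled Lottery

## 1 INTRODUCTION

Secure Multi-Party Computation (MPC) lets several servers release a differentially private statistic while none of them sees the noise. A maliciously secure protocol forces the servers to evaluate the agreed circuit. It cannot force them to draw their inputs from the agreed distribution, so the sampling circuit itself must tolerate poisoned inputs.

Wei, Yu, Fan, Chen and Wang [22] discuss two designs for discrete Gaussian noise. In *distributed noise generation*, the circuit adds locally sampled values. All high-precision work happens outside the MPC, but a malicious party can choose its summand. In the *XOR technique*, the circuit works on the XOR of uniform strings. No party can bias this XOR, but the high-precision work moves inside the MPC. Wei et al. take the second route. They spend $O(\psi\log(\psi\sigma))$ AND gates per sample, where $\psi=\lambda+\log n$, for $n$ samples with total statistical error $2^{-\lambda}$.

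This leaves a natural question: *can the parties do the high-precision work locally, while a low-precision circuit combines their inputs so that poisoning cancels?*

We show that they can. The circuit neither tests the inputs nor asks for proofs about them. It computes a rough approximation of the desired probability and applies one random correction for each party. An honest party's correction cancels, in expectation, the approximation error together with the effect of every other party's correction. Our results are as follows.

- **Discrete Gaussian.** For $k$ parties and rational $\sigma^2\ge1$ of bit length $m$, one sample costs an expected $\tilde O(k^2L)$ AND gates, where $L=m+\log(k\lambda/\eta)$. The sample is $2^{-\lambda}$-close to a discrete Gaussian plus an independent term of mean square at most $\eta$ (Theorems 4.6 and 6.1). This term does not enter the privacy bound (Theorem 5.1).
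- **Lower bounds.** For $\eta\le1/10$, this guarantee needs $\lambda/4-O(1)$ AND gates with uniform inputs, and $\Omega(\log\lambda+\min\{\lambda,\log(1/\eta)\})$ with arbitrary inputs (Theorem 6.2). Going below $\Omega(\lambda)$ thus requires both non-uniform inputs and the extra term.
- **Bernoulli.** For two parties and most biases in $[1/4,3/4)$, the optimal cost of one coin is $\Theta(\sqrt\lambda)$ AND gates. We also characterize the fixed biases that cost $\mathrm{polylog}\,\lambda$ (Theorems 4.1 and 6.3).

The Gaussian result is asymptotic. We have not implemented it and do not claim a saving at $\lambda=128$.

Section 2 gives background and Section 3 defines the problem. Section 4 presents the circuits, and Sections 5 and 6 analyze their privacy and complexity. Section 7 discusses related work and Section 8 concludes.

## 2 PRELIMINARY

Logarithms are base 2, $\tilde O(x)$ means $x\cdot\mathrm{polylog}\,x$, and SD denotes statistical distance.

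### 2.1 Secure Multiparty Computation

Circuits consist of AND, XOR and NOT gates, and integers are represented in two's complement. As in [22], the *cost* of a circuit is its number of AND gates. We treat the MPC protocol that evaluates the circuit as ideal. Its cost per gate, which may depend on its own security parameter, is not counted.

Given a secret fixed-point number $Y\in[0,1]$, a circuit can toss a coin of bias exactly $Y$ by comparing $Y$ with a uniform number of the same length. The cost is linear in that length.

### 2.2 Differential Privacy and the Discrete Gaussian

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in O]\le e^\epsilon\Pr[\mathcal M(X')\in O]+\delta$ for all neighboring datasets $X,X'$ and all events $O$. Post-processing preserves this property.

The discrete Gaussian $\mathcal N_{\mathbb Z}(\sigma)$ gives each $z\in\mathbb Z$ probability proportional to $e^{-z^2/2\sigma^2}$.

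**Fact 2.1** ([4]). *We have $\sqrt{2\pi}\sigma\le\sum_{z\in\mathbb Z}e^{-z^2/2\sigma^2}\le\sqrt{2\pi}\sigma+1$. If $Z\sim\mathcal N_{\mathbb Z}(\sigma)$ and $y\geq 0$, then $\Pr[|Z|\ge y]\le2e^{-y^2/2\sigma^2}$.*

### 2.3 Arithmetic

**Fact 2.2** ([3, 19]). *Multiplication of $P$-bit integers, and evaluation of $\exp$ to $P$ bits on a fixed bounded interval, have circuits of size $\tilde O(P)$.*

**Fact 2.3.** *Iterated sums, iterated products and division of integers are computable in space logarithmic in the input length [15]. Integer determinants are computable in space polylogarithmic in the input length [6].*

## 3 SAMPLING WITH POISONED INPUTS

### 3.1 System Model

There are $k\ge2$ parties. Party $i$ is told to draw its input from a distribution $\mu_i$. A statement holds **robustly** if it holds, for every $i$, when party $i$ follows $\mu_i$ and all other inputs are fixed arbitrarily.

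Part of each honest input is an independent uniform string. The circuit obtains its uniform bits by XORing these strings. The XOR technique is the special case in which the inputs contain nothing else.

**Definition 3.1.** A *$\lambda$-coin for $p$* is a circuit with one output bit $b$ such that, robustly, $|\Pr[b=1]-p|\le2^{-\lambda}$.

For Gaussian noise we follow [22] in letting the circuit reveal an acceptance bit. The parties repeat the circuit on fresh inputs until it accepts.

**Definition 3.2.** A *$(\lambda,\eta)$-sampler for $\mathcal N_{\mathbb Z}(\sigma)$* is a circuit with a public output bit $b$ and a secret integer output $z$ such that, robustly:

1. $\Pr[b=1]\ge1/32$.
2. Given $b=1$, the law of $z$ is within distance $2^{-\lambda}$ of that of $Z+E$. Here $Z\sim\mathcal N_{\mathbb Z}(\sigma)$, and $E$ is an independent integer variable with $\mathbb E[E^2]\le\eta$. The law of $E$ may depend on the fixed inputs.

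The two parameters have different roles. The error $2^{-\lambda}$ affects privacy and must be very small. Adding $E$ is post-processing, and raises the mean squared error by at most $\eta$. Since $E$ is an integer, we also have $\Pr[E\ne0]\le\eta$.

The sampler of [22] achieves $\eta=0$. Ours has $\eta>0$, even when all parties are honest.

### 3.2 Existing Solutions

Table 1 compares the cost of one sample. Champion, shelat and Ullman [5] reduce the *amortized* cost of a coin to $O(\log(\lambda+\log n))$ in large batches. Our bounds need no batch.

**Table 1: AND gates for one sample with two parties.**

| Distribution | Inputs | Tolerates poisoning | Cost | Work |
|---|---|---|---|---|
| Bernoulli | uniform | yes | about $\lambda$ | [7] |
| Bernoulli, $p\in[1/4,3/4)$ | non-uniform | yes | $O(\sqrt\lambda)$ | Theorem 4.1 |
| Bernoulli, fixed small-space $p$ | non-uniform | yes | $\mathrm{polylog}\,\lambda$ | Theorem 6.3 |
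| Sum of discrete Gaussians | non-uniform | no | one addition | [16] |
| Discrete Gaussian, $\eta=0$ | uniform | yes | $O(\lambda\log(\lambda\sigma))$ per trial | [22] |
| Discrete Gaussian, $\eta\le1/10$ | uniform | yes | at least $\lambda/4-O(1)$ | Theorem 6.2 |
| Discrete Gaussian, $\eta>0$, $m$-bit $\sigma^2$ | non-uniform | yes | $\tilde O(m+\log(\lambda/\eta))$ per trial | Theorem 6.1 |

## 4 OUR METHOD

### 4.1 Overview

A coin with a random bias $Y$ is a coin with bias $\mathbb E[Y]$. A short random number can have an expectation with exponentially many digits, so the circuit never needs to hold a precise probability. This motivates our main building block.

A **$\theta$-estimator** of a number $v$ is a circuit that outputs a fixed-point number $Y$ such that

- $|Y-v|\le\theta$ for all inputs, and
- robustly, $\mathbb E[Y]=v$.

Section 4.2 shows the cancellation in its simplest form. Section 4.3 extends it to $k$ parties and to quantities defined by a linear recurrence. Section 4.4 applies it to the constant $e^{-1/2\sigma^2}$, and Section 4.5 to secret powers of that constant. Section 4.6 assembles the sampler.

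### 4.2 Sampling Bernoulli Distribution

Let $v=\sum_{j\ge0}d_j2^{-j-1}$ have binary digits $d_j$, and let $\Pr[x=j]=2^{-j-1}$ for $j\ge0$. Then, for **every** integer $y\ge0$,

$$\mathbb E_x\big[d_x+d_y-2d_{x+y}+d_{x+y+1}\big]=v.\tag{1}$$

Indeed, $\mathbb E[d_x]=v$, and

$$\mathbb E[2d_{x+y}-d_{x+y+1}]=\sum_{j\ge0}2^{-j}d_{y+j}-\sum_{j\ge1}2^{-j}d_{y+j}=d_y.$$

The expression in (1) is symmetric in $x$ and $y$. Either party can therefore force its mean to be $v$ by submitting a geometric sample.

**Theorem 4.1.** *For two parties and every $p\in[1/4,3/4)$, there is a $\lambda$-coin with $O(\sqrt\lambda)$ AND gates and $\lceil\log\lambda\rceil+3$ input bits per party. For $\lambda=130$, 45 AND gates and 10 input bits per party suffice.*

*Proof:* Fix $\ell$ and put $n=2^\ell-1$. Write $8p=2+c+v+\varepsilon$, where $c\in\{0,1,2,3\}$, $v=\sum_{j<n}d_j2^{-j-1}$ and $0\le\varepsilon<2^{-n}$. Set $d_j=0$ for $j\ge n$.

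The parties input $\ell$-bit numbers $x$ and $y$. An honest party submits its geometric sample capped at $n$. The cap does not affect (1), because all terms involving $x$ vanish when $x\ge n$.

Using three uniform bits, the circuit outputs one of the eight bits

$$d_x,\quad d_y,\quad 1-d_{x+y},\quad 1-d_{x+y},\quad d_{x+y+1},\quad c_1,\quad c_2,\quad c_3,$$

where the constant bits $c_i$ sum to $c$. By (1), the output is robustly 1 with probability $(2+c+v)/8$. The error is below $2^{-2^\ell-2}$.

The output can be written as $(s_4\wedge d_{s_1x+s_2y+s_3})\oplus s_5$, where the $s_i$ are functions of the three uniform bits. We count the AND gates.

- All monomials in the three uniform bits, and hence all the $s_i$, cost 4.
- The index $s_1x+s_2y+s_3$ costs $2\ell$ for masking and $\ell$ for addition.
- The table lookup on the low $\ell$ index bits costs $(2^h-h-1)+(2^{\ell-h}-1)$ with $h=\lceil\ell/2\rceil$. We form all monomials in $h$ bits and use a multiplexer tree on the others.
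- Masking by $s_4$ and by the absence of a carry costs 2.

Taking $\ell=\lceil\log\lambda\rceil$ gives the first claim. Taking $\ell=7$ gives $4+21+18+2=45$. ∎

### 4.3 Correcting Errors with One Honest Party

A *chain* consists of a finite set $\mathcal A$, a map $\mathrm{next}:\mathcal A\to\mathcal A\cup\{\bot\}$ without cycles, and weights $w:\mathcal A\to[0,1]$. The state $\bot$ is absorbing, and every real function on $\mathcal A$ is extended by 0 at $\bot$. Define matrices $T$ and $G$ by

$$(Tr)(a)=w(a)\,r(\mathrm{next}(a)),\qquad G=(I-T)^{-1}=I+T+T^2+\cdots.$$

Thus $(Gr)(a)$ is a weighted sum of $r$ along the path from $a$. All entries of $G$ lie in $[0,1]$. We want to estimate this sum without following the path.

A *jump map of scale $D$*, where $D\geq 1$ is a power of two, is a function $\mathrm{jump}(x,a)\in\mathcal A\cup\{\bot\}$ together with a distribution $\mu$ such that

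$$\Pr_{x\sim\mu}[\mathrm{jump}(x,a)=a']=G(a,a')/D\qquad\text{for all }a,a'\in\mathcal A.\tag{2}$$

Each party $j$ is told to submit $x_j\sim\mu$.

**Algorithm 1: Walk$(a)$**

*Input:* A secret state $a$ and the parties' values $x_1,\dots,x_k$.
*Output:* A sign $\xi$ and a state $a^*$.

1. Choose $i\in\{1,\dots,k\}$ with probability $\frac14(4D)^{i-k}$. With the remaining probability, return $(1,\bot)$.
2. Set $\xi\leftarrow1$ and $a^*\leftarrow\mathrm{jump}(x_i,a)$.
3. For $j=i-1,\dots,1$, do one of the following.
   - With probability $1/(4D)$, change nothing.
   - With probability $1/4$, set $\xi\leftarrow-\xi$ and $a^*\leftarrow\mathrm{jump}(x_j,a^*)$.
   - With probability $1/4$, toss a fresh coin of bias $w(a^*)$. On 1, set $a^*\leftarrow\mathrm{jump}(x_j,\mathrm{next}(a^*))$. On 0, set $a^*\leftarrow\bot$.
   - Otherwise, set $a^*\leftarrow\bot$.
4. Return $(\xi,a^*)$.

As a circuit, Walk runs all $k$ stages and masks the inactive ones. It uses $O(k)$ copies of the circuits for jump, next and the weight coin, and $O(k\log(2D|\mathcal A|))$ further AND gates.

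**Lemma 4.2.** *Let $W=(4D)^k$. For every $r:\mathcal A\to\mathbb R$ and every $a$, robustly,*
$$W\cdot\mathbb E[\xi\,r(a^*)]=(Gr)(a).$$

*Proof:* First fix all the $x_j$, and define

$$(J_jr)(a)=r(\mathrm{jump}(x_j,a)),\qquad K_j=I-D(I-T)J_j.$$

The signed transition matrix of stage $j$ in Step 3 is

$$\tfrac1{4D}I-\tfrac14J_j+\tfrac14TJ_j=\tfrac1{4D}K_j.$$

Including the probabilities in Step 1 gives

$$W\cdot\mathbb E[\xi\,r(a^*)\mid x_1,\dots,x_k]=(Rr)(a),\qquad R=\sum_{i=1}^kDJ_iK_{i-1}\cdots K_1.$$

Multiplication by $I-T$ makes the sum telescope:

$$(I-T)R=\sum_{i=1}^k(I-K_i)K_{i-1}\cdots K_1=I-K_k\cdots K_1.$$

Now let party $j$ be honest and keep the other inputs fixed. By (2), $\mathbb E[DJ_j]=G$, so $\mathbb E[K_j]=0$. The product $K_k\cdots K_1$ is linear in $K_j$ and its other factors are fixed. Its expectation is therefore 0, and $\mathbb E[R]=G$. ∎

The factor $W$ is large. We will apply the lemma only to an error term smaller than $1/W$, which costs about $\log W$ extra bits of precision.

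### 4.4 Estimating Constants

A *digit generator* has states in $\{0,1\}^\kappa$, a starting state, and an acyclic map next. Each state either prints one binary digit or prints nothing. The *value* of the generator is the number in $[0,1)$ whose digits it prints, most significant first.

**Lemma 4.3.** *Suppose that a circuit of size $c$ computes one step of a digit generator. Then its value $v$ has a $\theta$-estimator of cost $O(k(\kappa+c)+\log(1/\theta))$, for every $\theta\in(0,1)$.*

*Proof:* If state $a$ prints $d$, put $w(a)=1/2$ and $r(a)=d/2$. If it prints nothing, put $w(a)=1$ and $r(a)=0$. Then $(Gr)(a)$ is the value printed from $a$ onward.

An honest party submits two independent uniform states $a_1,a_2$ and a bit $f$ of mean $G(a_1,a_2)$. The jump map sends $a$ to $a_2$ if $a=a_1$ and $f=1$, and to $\bot$ otherwise. This satisfies (2) with $D=4^\kappa$.

Let $P=\lceil\log(W/\theta)\rceil=O(k\kappa+\log(1/\theta))$. If at most $P$ digits are printed, hardwire $v$. Otherwise, hardwire the number $\tilde v$ formed by the first $P$ digits, and the state $a_0$ reached just after printing them. Then $v=\tilde v+2^{-P}(Gr)(a_0)$. Run Walk$(a_0)$ and output

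$$Y=\tilde v+2^{-P}W\xi\,r(a^*).$$

Lemma 4.2 gives $\mathbb E[Y]=v$. For all inputs, $|Y-v|\le2^{-P}(W/2+1)\le\theta$. ∎

**Selection of Parameters.** From now on, $\sigma^2\ge1$ is a ratio of integers of at most $m$ bits, $\lambda\ge4$ is an integer, $0<\eta\le1$, and $L=m+\log(k\lambda/\eta)$. Choose powers of two

$$S\in[\sigma,2\sigma),\qquad N\in[2\sigma\sqrt\lambda,\,4\sigma\sqrt\lambda),\qquad H\in[(k+1)N,\,2(k+1)N).$$

Let $\theta$ be the largest power of two not exceeding $\eta/(4H^3)$. Then $\log N$, $\log H$ and $\log(1/\theta)$ are all $O(L)$. Put $q_0=e^{-1/2\sigma^2}$.

**Proposition 4.4.** *There is a dyadic rational $q$ with*
$$0\le q-q_0\le2^{-\lambda}N^{-4}\tag{3}$$
*that has a $2^{-P}$-estimator of cost $\tilde O(kL)+O(P)$ for every $P\geq 1$. Moreover, $1/2\le q\le1-1/(8\sigma^2)$.*

*Proof:* Let $\lambda'=\lambda+4\log N$. Truncate the Taylor series of $e^{-1/2\sigma^2}$ at degree $2\lambda'$, and round the result up to a multiple of $2^{-\lambda'-1}$. Each step increases the value by at most $2^{-\lambda'-1}$, which gives (3). The bounds on $q$ follow from $q_0\ge e^{-1/2}$, $1-q_0\ge1/(4\sigma^2)$ and $N\geq 4\sigma$.

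By Fact 2.3, a machine with input $(1^{\lambda'},\sigma^2)$ prints $q$ in space $O(\log(\lambda'+m))=O(L)$. Add a clock to its configurations to remove cycles. This gives a digit generator with $\kappa=O(L)$. One step has a circuit of size $\tilde O(L)$, since reading the input needs only a comparison with $\lambda'$ and a lookup in an $O(m)$-bit string. Now apply Lemma 4.3. ∎

### 4.5 Estimating the Acceptance Probability

The acceptance bit needs $q^u$ for a secret integer $u\in\{0,\dots,N^2\}$. We use the chain with

$$\mathcal A=\{1,\dots,N^2\},\qquad\mathrm{next}(a)=a-1,\qquad w(a)=q,$$

where integers $\le0$ are identified with $\bot$. Here $G(a,a')=q^{a-a'}$ for $a'\le a$, and $G(a,a')=0$ otherwise.

Let $D$ be the least power of two with $D\ge1/(1-q)$, so that $D\le16\sigma^2$. An honest party submits $x$ with $\Pr[x=j]=q^j/D$ for $0\le j<N^2$, and puts the remaining probability on $x=N^2$. Then $\mathrm{jump}(x,a)=a-x$ satisfies (2).

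Put $W=(4D)^k$ and $P=\log(4W/\theta)=O(kL)$. Let $g(u)\in[0,1]$ be an $O(P)$-bit approximation with $g(0)=1$ and $|g(u)-q^u|\le2^{-P}$. By Fact 2.2, such a function $g$ has a circuit of size $\tilde O(kL)$. The circuit multiplies $u$ by a hardwired approximation of $\log(1/q)$, exponentiates the fractional part, and shifts by the integer part.

**Algorithm 2: Power$(u)$**

*Input:* A secret integer $u\in\{0,\dots,N^2\}$.
*Output:* An estimate $Y$ of $q^u$.

1. Evaluate $k$ copies $Q_0,\dots,Q_{k-1}$ of the $2^{-P}$-estimator of $q$, on separate inputs.
2. Set $(\xi,a^*)\leftarrow$ Walk$(u)$, using a coin of bias $Q_j$ as the weight coin in stage $j$.
3. If $a^*=\bot$, return $Y=g(u)$. Otherwise return
$$Y=g(u)+W\xi\,\big(Q_0\,g(a^*-1)-g(a^*)\big).$$

**Lemma 4.5.** *For each $u$, Power$(u)$ is a $\theta$-estimator of $q^u$. Its cost is $\tilde O(k^2L)$.*

*Proof:* Each $Q_j$ lies in $[0,1]$, because $2^{-P}\le1/(4D)\le\min\{q,1-q\}$. Fix all inputs except those of one honest party. That party draws its inputs to the different subcircuits independently. Hence the $Q_j$ are independent of each other and of its jump value, and each has mean $q$. The weight coins are therefore fresh coins of bias $q$, and $Q_0$ is independent of $(\xi,a^*)$.

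Let $e(a)=q^a-g(a)$ and $r(a)=q\,g(a-1)-g(a)$. Since $e(0)=0$, we have $(I-T)e=r$, that is, $e=Gr$. By Lemma 4.2,

$$\mathbb E[Y]=g(u)+W\,\mathbb E[\xi\,r(a^*)]=g(u)+e(u)=q^u.$$

For all inputs, $|Q_0g(a-1)-g(a)|\le3\cdot2^{-P}$. Thus $|Y-q^u|\le(3W+1)2^{-P}\le\theta$.

Step 1 costs $\tilde O(k^2L)$ by Proposition 4.4. Step 2 costs $O(kP)$. Step 3 uses three evaluations of $g$ and one multiplication. ∎

### 4.6 Sampling Discrete Gaussian Distribution

One obstacle remains. In the tails, $q^{z^2}$ is far smaller than $\theta$, so its estimate can be negative. Adding $\theta$ makes it nonnegative, but adds a flat layer to the output distribution. The sharp edges of this layer would damage privacy.

We complete the layer to a convolution of a Gaussian with a wide uniform distribution. The missing part lies outside $(-N,N)$, and distributed noise generation can supply it. A malicious summand only shifts the uniform distribution.

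Let $\mathcal I=(-N,N)\cap\mathbb Z$. Put $\rho(z)=q^{z^2}$ on $\mathcal I$ and $\rho(z)=0$ elsewhere. Let $\Gamma=\sum_z\rho(z)$ and $\mathcal D=\rho/\Gamma$. Each party submits an integer $y_i\in[-N,N)$, a range enforced by its bit length. An honest party draws $y_i\sim\mathcal D$.

**Algorithm 3: GaussianTrial**

*Output:* A public acceptance bit $b$ and a secret integer $z$.

1. With probability $1/2$, do the following.
   - Choose $\ell\in\{0,\dots,\log(N/S)\}$ with probability $2^{-\ell-1}$, and reject with the remaining probability.
   - Draw a uniform integer $z\in[-2^\ell S,2^\ell S)$.
   - Reject if $z\notin\mathcal I$, or if $\ell\ge1$ and $z\in[-2^{\ell-1}S,2^{\ell-1}S)$.
   - Set $Y\leftarrow$ Power$(z^2)$, and accept with probability $4^{\ell-1}(Y+\theta)$.
2. With probability $\beta=H\theta/(16S)$, instead draw a uniform integer $U\in[-H,H)$ and set $z=U+y_1+\dots+y_k$. Accept if and only if $z\notin\mathcal I$.
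3. With the remaining probability, reject.

The circuit evaluates both branches, and the choice between them stays secret.

**Theorem 4.6.** *With the parameters of Section 4.4, GaussianTrial is a $(\lambda,\eta)$-sampler for $\mathcal N_{\mathbb Z}(\sigma)$.*

*Proof:* We first compare $\mathcal D$ with the discrete Gaussian. Since $q\ge q_0$ and $N\ge4\sigma$, Fact 2.1 gives $\Gamma\ge2\sigma$. By (3),

$$0\le\rho(z)-q_0^{z^2}\le2^{-\lambda}N^{-2}\qquad(z\in\mathcal I).\tag{4}$$

The normalizations of two nonnegative vectors $\rho,\rho'$ are within distance $\|\rho-\rho'\|_1/\|\rho\|_1$. Adding the truncation error from Fact 2.1, we obtain

$$\mathrm{SD}(\mathcal D,\mathcal N_{\mathbb Z}(\sigma))\le2^{-\lambda}/N+2e^{-2\lambda}\le2^{-\lambda}.\tag{5}$$

Next we check that the acceptance probability in Step 1 lies in $[0,1]$. By Lemma 4.5, $0\le Y+\theta\le\rho(z)+2\theta$. If $\ell\ge1$, then $|z|\ge2^{\ell-1}\sigma$, so

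$$4^\ell q_0^{z^2}\le4\max_{x\ge0}xe^{-x/2}=8/e<3.$$

The bound 3 also holds for $\ell=0$. From $4^\ell\le N^2$ and (4), we get $4^\ell(Y+\theta)\le3+2^{-\lambda}+2\theta N^2\le4$, as required.

Now let one party be honest and fix the other inputs. Each $z\in\mathcal I$ can reach the last line of Step 1 with exactly one value of $\ell$. By Lemma 4.5, Step 1 outputs and accepts $z$ with probability

$$\frac12\cdot2^{-\ell-1}\cdot\frac1{2^{\ell+1}S}\cdot4^{\ell-1}(\rho(z)+\theta)=\frac{\rho(z)+\theta}{32S}.$$

Let $F$ be the law of $U+\sum_iy_i$. For $z\in\mathcal I$, the number $z-\sum_iy_i$ always lies in $[-H,H)$. Hence $F(z)=1/(2H)$ and $\beta F(z)=\theta/(32S)$ on $\mathcal I$. Outside $\mathcal I$, Step 2 contributes $\beta F(z)$. So for **every** integer $z$,

$$\Pr[b=1,\text{ output }z]=\frac{\Gamma\,\mathcal D(z)+2H\theta\,F(z)}{32S}.\tag{6}$$

Summing (6) gives $\Pr[b=1]\ge\Gamma/(32S)\ge1/32$.

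Let $c$ be the sum of the fixed values $y_j$. Then $F$ is the law of $Z'+(U+c)$, where $Z'\sim\mathcal D$ is independent of $U$. By (6), the accepted output has exactly the law of $Z'+E$, where $E$ is independent of $Z'$ and

$$E=\begin{cases}U+c&\text{with probability }2H\theta/(\Gamma+2H\theta)\le H\theta,\\0&\text{otherwise.}\end{cases}$$

Since $|U+c|\le2H$, we have $\mathbb E[E^2]\le4H^3\theta\le\eta$. Equation (5) completes the proof. ∎

## 5 PRIVACY

Let $f$ be a query with values in $\mathbb Z^n$, and let $\mathcal M(X)=f(X)+Z$ with $Z\sim\mathcal N_{\mathbb Z}(\sigma)^n$. In the protocol, the parties run a $(\lambda,\eta)$-sampler until it has accepted $n$ values. They then release $f(X)$ plus these values. A coalition of at most $k-1$ parties may choose its inputs adaptively, based on earlier acceptance bits.

**Theorem 5.1.** *If $\mathcal M$ is $(\epsilon,\delta)$-DP, then the released value, together with the coalition's view of the sampling, is $(\epsilon,\ \delta+(1+e^\epsilon)n2^{-\lambda})$-DP, for every $\eta$.*

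*Proof:* Fix an honest party. Let $V$ consist of all acceptance bits and all other parties' inputs and randomness. The law of $V$ does not depend on $X$.

Given $V$, the honest inputs to different trials are independent, and each is conditioned only on its own acceptance bit. By Definition 3.2, the accepted vector is then within distance $n2^{-\lambda}$ of $Z+E$, where $E$ is independent of $Z$ and has a law determined by $V$.

The pair consisting of $V$ and the released value is thus within distance $n2^{-\lambda}$ of $(V,\mathcal M(X)+E)$. The latter is a post-processing of $\mathcal M(X)$, and so is $(\epsilon,\delta)$-DP. Applying the distance bound on both sides of the DP inequality adds $(1+e^\epsilon)n2^{-\lambda}$. ∎

## 6 COMPLEXITY

**Theorem 6.1.** *With the parameters of Section 4.4, GaussianTrial has $\tilde O(k^2L)$ AND gates, where $L=m+\log(k\lambda/\eta)$. One sample takes at most 32 trials in expectation.*

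*Proof:* The call to Power costs $\tilde O(k^2L)$ by Lemma 4.5. The rest consists of one squaring and $k$ additions of $O(L)$-bit integers, shifts and comparisons on $O(kL)$ bits, and random choices made from $O(L)$ uniform bits. The number of trials follows from Theorem 4.6. ∎

All honest input distributions have rational probabilities. They can be sampled locally in expected time polynomial in $k,\lambda,\sigma$ and $L$.

**Theorem 6.2.** *Let $\sigma\ge1$ and $0\le\eta\le1/10$, and let $\lambda$ be sufficiently large. Suppose that a $(\lambda,\eta)$-sampler for $\mathcal N_{\mathbb Z}(\sigma)$ has $t$ AND gates. Then, with absolute implied constants:*

1. *If some party's honest input is a uniform bit string, then $t\ge\lambda/4-O(1)$.*
2. *For arbitrary input distributions, $t=\Omega(\log\lambda+\min\{\lambda,\log(1/\eta)\})$.*

The proof is in Appendix A. For fixed $k$, rational $\sigma^2$ and $\eta\in(0,1/10]$, Part 1 and Theorem 6.1 give an exponential separation between uniform and non-uniform inputs under the same guarantee. Part 2 shows that Theorem 6.1 is optimal up to a factor $\mathrm{polylog}\,L$ when $k$ is fixed, $2^{-\lambda}\le\eta\le1/10$ and $m=O(\log(\lambda/\eta))$.

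Finally, we determine which coins are cheap. Call $p\in(0,1)$ *small-space* if some Turing machine does the following. It receives $\lambda$ in binary and $\mathrm{polylog}\,\lambda$ bits of advice, uses $\mathrm{polylog}\,\lambda$ workspace, prints the binary digits of a number in $[0,1)$ within $2^{-\lambda}$ of $p$ on a write-only tape, and halts. This is a non-uniform PSPACE condition in the length of $\lambda$. By Taylor expansion and Fact 2.3, it holds for the randomized response bias $1/(1+e^\epsilon)$ with rational $\epsilon$.

**Theorem 6.3.** *Fix $k\ge2$.*

1. *A fixed $p\in(0,1)$ has $\lambda$-coins with $\mathrm{polylog}\,\lambda$ AND gates if and only if it is small-space.*
2. *For large $\lambda$, every $p$ outside a set of Lebesgue measure at most $2^{-\lambda/2}$ needs $\Omega(\sqrt\lambda)$ AND gates for a $\lambda$-coin.*

The proof is in Appendix B. Part 2 shows that Theorem 4.1 is tight for most biases.

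## 7 RELATED WORK

Dwork et al. [7] introduced circuits that turn shared uniform bits into biased coins and geometric noise. Champion et al. [5] lowered the amortized cost of the coins. Wei et al. [22] obtained discrete Gaussian noise by rejection sampling, and we adopt their cost measure and their use of public acceptance bits. Later work benchmarks and parallelizes these samplers [12, 13] or uses lookup tables [11, 18]. These constructions derive the noise from shared uniform randomness. Theorem 6.2 limits every Boolean sampler of that kind that fits Definition 3.2.

Locally sampled noise is used in distributed noise generation [7, 16]. Wei et al. [22] and Fu and Wang [12] add statistical tests to limit poisoning. Eriguchi et al. [8] identify non-uniform local noise as an obstacle to active security. We know of no earlier sampler that uses such inputs to obtain the guarantee of Definition 3.2 with $o(\lambda)$ gates. Mixing in a little uniform noise to absorb sampling error on a finite range appears in Balcer and Vadhan [2]. The flat layer in Section 4.6 has a similar purpose, but we complete it to an exact convolution with the Gaussian.

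A function whose output law no single player can change is a *jointly controlled lottery*, a notion due to Aumann, Maschler and Stearns [1]. Solan et al. [21] build such lotteries from prescribed biased coins. The closest model to Definition 3.1 is that of Kopp and Wiltshire-Gordon [17]. They ask which biases finite sources can produce exactly, and show that two parties can produce only rational ones. We study the circuit cost of approximation, and Appendix B uses an approximate form of their uniqueness argument. Games specified by small circuits are also known to capture large complexity classes [9].

Lemma 4.2 draws on ideas from other fields. Estimating a matrix inverse by a random walk goes back to von Neumann and Ulam [10], and applying such estimates to a residual is Halton's sequential Monte Carlo [14]. An error that factors, and so vanishes when any one factor is right, is the principle behind doubly robust estimation [20]. We assign one factor to each party, which turns that principle into security against poisoning.

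## 8 CONCLUSION

Resistance to poisoning does not require the sampling circuit to compute with $\lambda$ bits of precision. With non-uniform inputs and a small independent extra term, a circuit polylogarithmic in $\lambda$ provides the privacy of the discrete Gaussian mechanism for any fixed rational $\sigma^2\geq 1$. Removing either ingredient forces $\Omega(\lambda)$ AND gates. For a single two-party coin, the saving already appears at standard parameters. Whether the Gaussian construction can be made competitive at those parameters remains open.

## A PROOF OF THEOREM 6.2

We may assume $k=2$, by fixing the inputs of all other parties. Here $x_i$ denotes the entire input of party $i$, including its share of the uniform bits.

**Lemma A.1.** *Suppose that a two-party circuit with $t$ AND gates outputs a bit $b$ and a word $z$. There are $\mathbb F_2$-linear maps $\Lambda_1,\Lambda_2$, each with $2t+1$ output bits, such that $b$ is determined by $(\Lambda_1x_1,\Lambda_2x_2)$, and*
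$$z=C(\Lambda_1x_1,\Lambda_2x_2)\oplus\Psi_1x_1\oplus\Psi_2x_2$$
*for some function $C$ and linear maps $\Psi_1,\Psi_2$.*

*Proof:* Every wire is the XOR of a linear form in $x_1$, a linear form in $x_2$, and an affine form in earlier AND outputs. Let $\Lambda_i$ list the forms in $x_i$ for the $2t$ inputs of AND gates and for $b$. By induction, these values determine every AND output. ∎

**The magnitude of the output depends on few bits.** Put $\delta=2^{-\lambda}$, and let $\Delta$ be the power of two in $[4\sigma,8\sigma)$. Define

$$\varphi(z)=\max\{\lfloor z/\Delta\rfloor,\ -1-\lfloor z/\Delta\rfloor\}.$$

We claim that $\varphi(z)$ is determined by $(\Lambda_1x_1,\Lambda_2x_2)$.

Take $y\in\ker\Lambda_2$ and put $v=\Psi_2y$. Let party 1 be honest. The inputs $x_2=0$ and $x_2=y$ give the same bit $b$, and give outputs $z$ and $z\oplus v$. Given $b=1$, each output lies in $[-\Delta,\Delta)$ with probability at least $1-2e^{-8}-\eta-\delta>1/2$. Hence both lie there for some $x_1$.

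In sign-extended two's complement, an integer lies in $[-\Delta,\Delta)$ exactly when its bits from position $\log\Delta$ upward are all equal. So these bits of $v$ are all equal. XOR with $v$ therefore either fixes $\lfloor z/\Delta\rfloor$ or replaces it by $-1-\lfloor z/\Delta\rfloor$, and in both cases it preserves $\varphi$. The same argument applies to $\ker\Lambda_1$, which proves the claim.

**Part 1.** Let $x_1$ be uniform and fix $x_2$. Let $j$ be the largest value of $\varphi(z)$ that occurs together with $b=1$. Every value in the image of $\Lambda_1$ has probability at least $2^{-2t-1}$, so

$$\Pr[\varphi(z)=j\mid b=1]\ge2^{-2t-1}.$$

Let $\mathcal Q$ be the law of $Z+E$ in Definition 3.2. By the choice of $j$, we have $\mathcal Q(\varphi=j+1)\le\delta$.

Write $\mathcal N=\mathcal N_{\mathbb Z}(\sigma)$. Completing the square gives

$$\sum_z\frac{\mathcal N(z)^2}{\mathcal N(z\pm\Delta)}=e^{\Delta^2/\sigma^2}\le e^{64}.$$

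By Cauchy–Schwarz, $\mathcal N(O)\le e^{32}\sqrt{\mathcal N(O\pm\Delta)}$ for every set $O\subseteq\mathbb Z$. Since $\mathcal Q$ is a mixture of translates of $\mathcal N$, Jensen's inequality gives the same bound for $\mathcal Q$.

The set $\{\varphi=j\}$ is a union of two intervals. Shifting the nonnegative one by $\Delta$, or the negative one by $-\Delta$, moves it into $\{\varphi=j+1\}$. Thus

$$2^{-2t-1}\le\delta+\mathcal Q(\varphi=j)\le\delta+2e^{32}\sqrt\delta,$$

and $t\ge\lambda/4-O(1)$.

**Part 2.** Put $j^*=\lfloor\sqrt\lambda/8\rfloor-1$. For $0\le j\le j^*$, the set $\{\varphi=j\}$ contains at least $\Delta$ integers of absolute value at most $\sigma\sqrt\lambda$. The normalizing sum in Fact 2.1 is at most $4\sigma\le\Delta$. Hence, for every admissible $E$,

$$\Pr[\varphi(Z+E)=j]\ge(1-\eta)e^{-\lambda/2}>\delta.$$

Apply this with party 2 honest. For every fixed $x_1$, each value $0,\dots,j^*$ of $\varphi$ occurs with $b=1$ for some $x_2$. By the claim, $2^{2t+1}\ge j^*+1$, so $t=\Omega(\log\lambda)$.

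Next, choose $x_1$ so that its value under $\Lambda_1$ has probability at least $2^{-2t-1}$ under $\mu_1$. Choose $x_2$ so that $(x_1,x_2)$ gives $b=1$ and $\varphi(z)=j^*$. Let party 2 submit this $x_2$ against an honest party 1. Then

$$2^{-2t-1}\le\Pr[\varphi(z)=j^*\mid b=1]\le\delta+\eta+2e^{-8(j^*)^2}\le\eta+2^{-\Omega(\lambda)}.$$

Together with $t=\Omega(\log\lambda)$, this proves Part 2. ∎

## B PROOF OF THEOREM 6.3

**Small space gives cheap coins.** Hardwire $\lambda$ and the advice, and add a clock. The machine becomes a digit generator with $\kappa,c=\mathrm{polylog}\,\lambda$, whose value $v$ satisfies $|v-p|\le2^{-\lambda}$. Apply Lemma 4.3 with accuracy $\min\{p,1-p\}/2$. For large $\lambda$, the estimate $Y$ always lies in $[0,1]$, and a coin of bias $Y$ is the required $\lambda$-coin.

**Reduction to a matrix.** For the remaining claims we may again take $k=2$. By Lemma A.1, a coin with $t$ AND gates depends only on $\Lambda_1x_1$ and $\Lambda_2x_2$. A linear change of inputs costs no AND gates, so we may assume that each party has $2t+1$ input bits. The circuit is then specified by $2t+1$ affine forms in $O(t+1)$ variables, that is, by $O((t+1)^2)$ bits.

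Put $M=2^{2t+1}$, and let $A\in\{0,1\}^{M\times M}$ be the table of outputs. If the coin has error $\delta$, then the honest distributions $\mu,\nu$ satisfy

$$\|A^{\mathsf T}\mu-p\mathbf 1\|_\infty\le\delta,\qquad\|A\nu-p\mathbf 1\|_\infty\le\delta.\tag{7}$$

**Most biases are expensive.** Suppose that the same circuit is a $\lambda$-coin for $p$ with distributions $\mu,\nu$, and for $p'$ with distributions $\mu',\nu'$. Then $\mu^{\mathsf T}A\nu'$ is within $2^{-\lambda}$ of both $p$ and $p'$. Each circuit thus serves only biases in an interval of length $2^{1-\lambda}$. All circuits with at most $t$ AND gates together serve a set of measure at most $2^{O((t+1)^2)-\lambda}$. This proves Part 2.

**Cheap coins give small space.** Take a $2\lambda$-coin with $t=\mathrm{polylog}\,\lambda$, and use its description as the advice. Put $\delta=2^{-2\lambda}$. The distributions $\mu$ and $\nu$ may have no short description, so we must recover $p$ from $A$ alone.

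Let $A_0$ be the first row of $A$, and let $B$ be obtained by subtracting $A_0$ from every row. Let $u\in\mathbb R^M$ minimize

$$\Phi(u)=\|Bu\|_2^2+(\mathbf 1^{\mathsf T}u-1)^2+\delta^2\|u\|_2^2.$$

By (7), $\Phi(u)\le\Phi(\nu)\le5M\delta^2$. Consequently,

$$\|Bu\|_\infty\le3M\delta,\qquad|\mathbf 1^{\mathsf T}u-1|\le3M\delta,\qquad\|u\|_1\le3M.$$

We have the identity

$$A_0u-p=-\mu^{\mathsf T}Bu+(A^{\mathsf T}\mu-p\mathbf 1)^{\mathsf T}u+p(\mathbf 1^{\mathsf T}u-1).$$

It follows that $|A_0u-p|\le9M\delta$. This is at most $2^{-\lambda-1}$ for large $\lambda$, because $\log M=\mathrm{polylog}\,\lambda$.

The minimizer is the solution of the nonsingular system

$$(B^{\mathsf T}B+\mathbf 1\mathbf 1^{\mathsf T}+\delta^2I)\,u=\mathbf 1.$$

After multiplication by $\delta^{-2}$, this is an integer system of dimension $M$ with entries of $O(\lambda+\log M)$ bits. Each of these bits is computable from the advice in $\mathrm{polylog}\,\lambda$ space. By Cramer's rule and Fact 2.3, recomputing intermediate bits on demand, we can print the first $\lambda+1$ binary digits of $A_0u$ in space $\mathrm{polylog}(M\lambda)=\mathrm{polylog}\,\lambda$. The finitely many small values of $\lambda$ are covered by the advice. Hence $p$ is small-space, which completes Part 1. ∎
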